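\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[a4paper,left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Cost}{\mathrm{Cost}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{The Last-Mile Law: The Exact Error Exponent of Recursive Rank Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive partitioning pairs two point clouds in near-linear time, but it has been observed to fail when the clouds are almost equal. We determine the size of this last-mile error for Recursive Rank Matching (RRM). Draw $n$ points from a positive H\"older density on $[0,1]^d$, $d\ge2$, and add Gaussian noise of size $sn^{-1/d}$, where $n^{1/d-1}\le s\le1$. The expected optimal quadratic cost is of order $n^{-2/d}s^2$. We prove that, up to constant factors, RRM mismatches a fraction $s^{\theta_d}$ of the points and pays $n^{-2/d}s^{\theta_d}$. The exponent is explicit, smaller than one and independent of the density; in the plane it is about $0.733$. Its origin is a branching cascade along the median cuts: replacing a single planar point changes about $n^{0.634}$ ranks. We also prove that every method that orders the two clouds separately and pairs equal ranks pays at least a constant times $n^{-2/d}s$. No choice of ordering can therefore remove the last-mile problem.
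\end{abstract}

\section{Introduction}

On the line, optimal transport between two point clouds is solved by sorting. Recursive partitioning carries this idea to $\R^d$. Each cloud is halved at a median, the halves are halved again along another direction, and points that reach the same leaf are paired. The construction underlies no-collision maps \cite{NIO}, median implementations of the Hilbert curve projection (HCP) distance \cite{HCP,HiMAP}, and BSP-OT \cite{BSP}.

Zhang, Wang and Zhang \cite{SRRM} study the axis-cycling version under the name \emph{Recursive Rank Matching} (RRM). They compare a cloud with a slightly noisy copy of itself and find that recursive surrogates stay far above the Wasserstein distance. They call this the \emph{last-mile problem}. It matters because flows, registration and generative training all end by comparing nearly equal clouds. Their explanation is that close pairs are separated too early in the tree, and they bound the excess cost from below by the proportion of such pairs times their average severity. Neither factor is estimated. This leaves three questions. How large is the error? What produces it? Would a better ordering remove it?

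We answer all three in the noise model of their experiment. Let $s$ be the noise level divided by the typical spacing $n^{-1/d}$. The points within noise distance of a cut form a fraction of order $s$, so one might expect this to be the proportion of mismatches. The true proportion is much larger. It is of order $s^{\theta_d}$, where
\[
\theta_d=\frac{d}{d-1}\log_2\frac{2}{\lambda_d}<1
\]
and $\lambda_d\in(3/2,2)$ is a root of an explicit polynomial. The average severity is of order $n^{-2/d}$. Our upper and lower bounds match up to constants, with no logarithmic loss.

Thus most mismatched points were never pushed across a cut. When one point of a cell is replaced by another, the median may have to move, and then \emph{both} children see a replacement. The replacements multiply by the factor $\lambda_d$ per level. In large cells there are many of them and they cancel. The cascade grows only below the scale at which a cell holds about one, and this crossover fixes $\theta_d$.

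Finally, we show that every ordering rule, however expensive, has a last-mile problem. A method that avoids it has to use the two clouds together, as the merging step of \cite{BSP} and the selection step of \cite{SRRM} do.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:mech} describes the mechanism, and Section~\ref{sec:concl} lists limitations and open questions. All proofs are in the Appendix.

\paragraph{Notation}
We write $|x|$ for the Euclidean norm and $X_i^j$ for the $j$th coordinate of $X_i$. The distance $\dist$ is taken in the supremum norm. Boxes are axis-parallel, and $|A|$ is the volume of a box $A$. The constants $c,C,n_0$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on $d$, on the constants in Assumption~\ref{ass} and Definition~\ref{def:adm}, and on the order $r$ of any moment involved. A variable $V$ has \emph{bounded moments} if $\E|V|^r\lesssim1$ for every $r\ge1$. Ties between coordinates within a cloud have probability zero and are ignored.

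\section{Related work}\label{sec:related}

\subsection{Recursive partitioning surrogates}

Nurbekyan, Iannantuono and Oberman \cite{NIO} construct the recursive map for densities and prove that it is continuous almost everywhere. Wang et al.\ \cite{HiMAP} prove stability of the cuts down to a fixed depth. The closest work is \cite{SRRM}, which gives a sampling rate when the tree is fixed by the population, consistency of the empirical tree at fixed depth, and the proportion--severity inequality mentioned above. These results do not give the size of the last-mile error, which builds up over an unbounded number of levels in two data-dependent trees. On the algorithmic side, \cite{BSP,SRRM,GC} improve recursive matchings by combining many of them.

\subsection{Random $k$-d trees and planted matchings}

The RRM tree is the perfectly balanced $k$-d tree \cite{Bentley}. Recursive bisection of random points is also central to the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, which concerns independent samples. Flajolet and Puech \cite{FP} found nontrivial exponents for partial match queries in $k$-d trees built by random insertion. Those exponents are caused by unbalanced cuts, whereas ours are caused by exact balance. The noise model is the geometric planted matching model, for which Kunisky and Niles-Weed \cite{KNW} analyze the optimal assignment. Our proofs use the conditional independence behind Tukey's statistically equivalent blocks \cite{Tukey} and a two-point argument in the style of Assouad \cite{Assouad}.

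\subsection{Canonical orderings}

For $d\ge2$ there is no continuous way to order point clouds \cite{FSPool,DLS}, and embeddings based on sorted projections have large worst-case distortion \cite{DWTLB}. Theorem~\ref{thm:barrier} is a quantitative statement of this kind for typical clouds and arbitrary orderings. Its proof divides a long stationary motion into short steps, an idea used for Gaussian noise sensitivity by Kindler and O'Donnell \cite{KO}.

\section{Main results}\label{sec:main}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:law} gives the exact law for RRM, and Section~\ref{sec:other} treats other orderings.

\subsection{Recursive rank matching under small noise}\label{sec:model}

Fix $d\ge2$ and $n=2^H$. A \emph{node} of depth $h\le H$ is a binary word $v$ of length $h$, and a \emph{leaf} is a node of depth $H$. Given a cloud $X=(X_1,\dots,X_n)$, put $I_\emptyset=\{1,\dots,n\}$. At depth $h<H$, order the labels in $I_v$ by the coordinate $j(h)=1+(h\bmod d)$ of their points. Let $I_{v0}$ be the lower half and $I_{v1}$ the upper half. Each leaf $w$ receives one label $\pi_X(w)$. We call $\pi_X$ the \emph{sorting} of $X$.

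\begin{definition}[Cost and mismatch proportion]
For two labelled clouds $X,Y$, set
\begin{equation}\label{eq:def}
\RRM(X,Y)^2=\frac1n\sum_w|X_{\pi_X(w)}-Y_{\pi_Y(w)}|^2,\qquad
\Mis(X,Y)=\frac1n\#\{w:\pi_X(w)\ne\pi_Y(w)\}.
\end{equation}
We write $W_2(X,Y)$ for the Wasserstein distance between their empirical measures.
\end{definition}

\begin{assumption}[Noisy copy]\label{ass}
The points $X_i$ are independent with law $\mu$ on $[0,1]^d$. The density $f$ of $\mu$ satisfies $0<m\le f\le M$ and $|f(x)-f(y)|\le M|x-y|^\gamma$ for some $\gamma\in(0,1]$. The second cloud is $Y_i=X_i+\sigma\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,I_d)$ are independent of each other and of $X$. We put
\[
\tau=n^{-1/d},\qquad s=\sigma/\tau .
\]
\end{assumption}

\subsection{The last-mile law}\label{sec:law}

\begin{definition}[Exponents]
Let $\lambda_d$ be the root in $(3/2,2)$ of
\begin{equation}\label{eq:poly}
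(2\lambda-3)\,(2^{d-1}\lambda^d-1)\,(1+\lambda+\dots+\lambda^{d-1})=1,
\end{equation}
and set $\beta_d=\log_2\lambda_d$ and $\theta_d=\frac{d}{d-1}(1-\beta_d)$.
\end{definition}

On $[3/2,2]$ the left side of \eqref{eq:poly} increases from $0$ to a value above $1$, so the root exists and is unique. In particular $0<\theta_d<2\log_2(4/3)<0.84$. We drop the index $d$ when convenient.

\begin{theorem}[Last-mile law]\label{thm:main}
Under Assumption~\ref{ass}, uniformly over $n\ge n_0$ and $1/n\le\sigma\le n^{-1/d}$,
\[
\E\,\Mis(X,Y)\asymp s^{\theta_d},\qquad
\E\,\RRM(X,Y)^2\asymp n^{-2/d}s^{\theta_d},\qquad
\E\,W_2(X,Y)^2\asymp n^{-2/d}s^{2}.
\]
If $n\sigma\to\infty$ and $s\to0$, then $\Mis(X,Y)\ge cs^{\theta_d}$ and $\RRM(X,Y)^2\ge cn^{-2/d}s^{\theta_d}$ with probability tending to one.
\end{theorem}

In root mean square, RRM therefore overestimates $W_2$ by a factor of order $s^{\theta_d/2-1}$. At $\sigma=1/n$ this factor is a power of $n$; see Table~\ref{tab}. As the noise decreases, RRM decays only like $\sigma^{\theta_d/2}$, which is about $\sigma^{0.37}$ in the plane. Such slow decay is consistent with the apparent plateau reported in \cite{SRRM}.

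\begin{table}[ht]
\centering
\caption{The exponents, computed from \eqref{eq:poly} and rounded.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$d$&$\lambda_d$&$\beta_d$&$\theta_d$&overestimation at $\sigma=1/n$\\
\midrule
2&1.5514&0.6336&0.7329&$n^{0.317}$\\
3&1.5082&0.5928&0.6107&$n^{0.463}$\\
4&1.5015&0.5865&0.5514&$n^{0.543}$\\
$\to\infty$&1.5&0.5850&0.4150&$n^{0.792}$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $\beta_d$ has a meaning of its own.

\begin{theorem}[Sensitivity to one point]\label{thm:one}
Let $X$ be as in Assumption~\ref{ass}, and obtain $X'$ by replacing $X_1$ with an independent sample from $\mu$. For $n\ge n_0$, the expected number of leaves that hold different points in the two sortings is $\asymp n^{\beta_d}$, and $\E\,\RRM(X,X')^2\asymp n^{\beta_d-1-2/d}$.
\end{theorem}

\subsection{Other orderings}\label{sec:other}

A \emph{block schedule} assigns a splitting axis to each node in advance, so that along every path the depths $kd,\dots,kd+d-1$ use each axis once, for every $k$. The Hilbert schedule of \cite{HiMAP} is an example. More generally, an \emph{ordering rule} is any measurable map that assigns an enumeration to each $n$-point subset of $\R^d$. For any rule we define $\Cost(X,Y)^2$ and $\Mis(X,Y)$ by the two formulas in \eqref{eq:def}, with $w$ running over ranks.

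\begin{theorem}[Every block schedule has a cascade]\label{thm:block}
In the setting of Theorem~\ref{thm:main}, median splitting with any block schedule satisfies $\E\,\Mis\gtrsim s^{\bar\theta}$ and $\E\,\Cost^2\gtrsim n^{-2/d}s^{\bar\theta}$, where $\bar\theta=\frac d{d-1}\log_2\frac43<1$.
\end{theorem}

\begin{theorem}[Every ordering has a last mile]\label{thm:barrier}
Under Assumption~\ref{ass}, let $n\ge n_0$ be any integer and $0<\sigma\le n^{-1/d}$. Then $\E\,W_2^2\asymp n^{-2/d}s^2$, while every ordering rule satisfies
\[
\E\,\Mis(X,Y)\ge cs,\qquad \E\,\Cost(X,Y)^2\ge c\,n^{-2/d}s .
\]
The constant $c$ does not depend on the rule.
\end{theorem}

The rule may depend on $f$ and $\sigma$. By conditioning, it may also use randomness that is independent of the data and shared by the two clouds. The theorem thus covers space-filling curves, partitions along random directions, and ranks given by optimal assignment to a reference cloud. In root mean square, each of these overestimates $W_2$ by a factor $\gtrsim s^{-1/2}$.

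\section{The last-mile mechanism}\label{sec:mech}

Section~\ref{sec:cascade} follows one replacement through the tree, and Section~\ref{sec:cross} explains how many replacements combine. A cell of depth $h$ holds $N_h=2^{H-h}$ points and has typical side $\ell_h=2^{-h/d}=\tau N_h^{1/d}$.

\subsection{The cascade of one replacement}\label{sec:cascade}

Suppose that a node holds $S\cup\{a\}$ in one sorting and $S\cup\{b\}$ in another. We call the node \emph{active}, with \emph{endpoints} $a,b$. Unless the node is a leaf, $S$ has odd size. Let the \emph{pivot} $p$ be its median in the current coordinate, and let $S^-,S^+$ be the points of $S$ below and above $p$. There are two cases.
\begin{itemize}
\item If $a$ and $b$ lie on the same side of $p$, the child on that side is active, with endpoints $a,b$ and common set $S^-$ or $S^+$. The other child is the same in both sortings.
\item Otherwise there is a \emph{crossing}, say with $a$ below $p$. The lower child holds $S^-\cup\{a\}$ and $S^-\cup\{p\}$. The upper child holds $S^+\cup\{p\}$ and $S^+\cup\{b\}$. Both are active.
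\end{itemize}
A former pivot stays on a face of its cell. Two endpoints on opposite faces are certain to be separated by the next cut parallel to those faces. In the other cases a crossing has probability close to $1/2$. This suggests the following model.

\begin{definition}[Ideal cascade]
A particle has as its type an unordered pair $\{i,i'\}$ of axes, possibly equal. At depth $t$ let $j=j(t)$. A particle of type $\{j,j\}$ splits with probability $1$, and any other particle splits with probability $1/2$. If $\{i,i'\}$ splits, its two children have types $\{i,j\}$ and $\{j,i'\}$. Otherwise it has one child, of type $\{i,i'\}$.
\end{definition}

\begin{lemma}[Growth rate]\label{lem:ideal}
There are positive functions $\varphi_t\asymp1$ on types such that, for every particle $P$ at depth $t$, the expected sum of $\varphi_{t+1}$ over its children is $\lambda_d\,\varphi_t(P)$.
\end{lemma}

We need to transfer this rate to real clouds, including clouds that contain a few points over which we have no control.

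\begin{definition}[Admissible boxes]\label{def:adm}
Fix a constant $K$. A box $R$ with a weight $\rho:R\to[1/K,K]$ is \emph{admissible at depth $g$} if its sides lie in $[\ell_g/K,K\ell_g]$ and $|\rho(x)-\rho(y)|\le K(|x-y|+\tau)^\gamma$. A \emph{$\rho$-point} in a box, or on a face, is a random point with density proportional to $\rho$ there.
\end{definition}

\begin{theorem}[Size of a cascade]\label{thm:cascade}
Let $(R,\rho)$ be admissible at depth $g$, and let $S$ consist of $N_g-1$ points. Sort $S\cup\{a\}$ and $S\cup\{b\}$ from depth $g$, and let $a_w,b_w$ be the endpoints of an active node $w$.
\begin{enumerate}
\item[(i)] Let $q\ge1$. Suppose that at most $q$ points of $S\cup\{a,b\}$ are fixed, anywhere in $\R^d$, and that the others are independent $\rho$-points in $R$. With $\Pi$ the projection onto $\overline R$,
\[
\E\sum_{w\text{ active leaf}}\bigl(1+\tau^{-2}|\Pi a_w-\Pi b_w|^2\bigr)\lesssim q^7N_g^{\beta}.
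\]
\item[(ii)] Suppose that all the points are independent, that those of $S$ are $\rho$-points in $R$, and that the law of $b$ is within constant factors of the uniform law on $R$ or on one of its faces. If $N_g\ge C$, then with probability at least $c$ there are at least $cN_g^\beta$ active leaves with $|a_w-b_w|\ge c\tau$.
\end{enumerate}
\end{theorem}

\subsection{The crossover scale}\label{sec:cross}

In a cell of depth $h$, the number of points within $\sigma$ of the cut is of order
\[
k_h=\sigma N_h/\ell_h=n\sigma\ell_h^{d-1}=sN_h^{1-1/d}.
\]
Summing over all cells gives $\sum_h2^hk_h\asymp ns$, the naive count from the Introduction. For $1/n\le\sigma\le\tau$, let $h_*$ be the first depth with $k_h\le1$, and put $N_*=N_{h_*}$. Then
\begin{equation}\label{eq:cross}
\tfrac12\le k_{h_*}\le1,\qquad N_*\asymp s^{-d/(d-1)},\qquad N_*^{\beta-1}\asymp s^{\theta}.
\end{equation}
We show that down to depth $h_*$ the cuts of the two trees typically stay within $O(\sigma)$ of each other. Each of the $n/N_*$ cells at that depth then sees $O(1)$ replacements, and each replacement spreads to about $N_*^\beta$ leaves. Replacements created at greater depths add a convergent geometric series. The mismatch proportion is therefore of order $N_*^{\beta-1}$.

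To see that the cascades do not cancel, we exchange one coordinate of the two middle points of a cell at depth $h_*$. The noisy cloud cannot tell the two resulting configurations apart, yet their sortings differ at about $N_*^\beta$ leaves.

\section{Conclusion}\label{sec:concl}

The last-mile error of RRM follows a power law, whose exponent is set by a branching cascade of median shifts. In the terms of \cite{SRRM}, the proportion of bad points is of order $s^{\theta_d}$ and their severity is of order $n^{-2/d}$. No block schedule brings the proportion down to order $s$, and no ordering at all brings the cost down to the optimal order $n^{-2/d}s^2$.

\textit{Limitations and Future Work:} The exact law is proved for fixed $d$, for $n$ a power of two, for Gaussian noise and for the cyclic schedule. For Hilbert schedules and random directions we have lower bounds only. We do not know whether some ordering attains the exponent $1$ of Theorem~\ref{thm:barrier}. We also do not quantify the gain from merging or selection.

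\appendix
\section*{Appendix}

\section{The cascade}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ideal}}]
Record axes modulo $d$ relative to $j(t)$. The mean offspring matrix is then independent of $t$. It is irreducible: a split along $i$ and a later split along $i'$ can produce the type $\{i,i'\}$, and any type persists for any given number of steps with positive probability. By the Perron--Frobenius theorem, the matrix has an eigenvalue $\lambda>0$ with positive left and right eigenvectors. The right eigenvector gives $\varphi_t$.

To find $\lambda$, start the mean population from the left eigenvector. At depth $t$, let $z_t$ be the mean number of particles and $\alpha_t$ the mean number of type $\{j(t),j(t)\}$. Let $e_t$ be the mean number of entries equal to $j(t)$, counting two entries per particle. After normalization, $(z_t,\alpha_t,e_t)=\lambda^t(1,\alpha,e)$ with $\alpha>0$.

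The mean number of splits at depth $t$ is $(z_t+\alpha_t)/2$. Each entry passes to exactly one child, and each split creates two entries $j(t)$. Just after depth $t$, the type $\{j(t),j(t)\}$ has mean count $2\alpha_t+\frac12(e_t-2\alpha_t)$, and each of the next $d-1$ steps halves this count. Hence
\[
\lambda=\tfrac32+\tfrac12\alpha,\qquad \lambda^de=e+1+\alpha,\qquad \lambda^d\alpha=2^{1-d}\bigl(\alpha+\tfrac12e\bigr).
\]
So $\alpha=2\lambda-3>0$ and $e=2/(1+\lambda+\dots+\lambda^{d-1})$. The third equation is now \eqref{eq:poly}, which has only one root above $3/2$.
\end{proof}

Call a cut of a box at depth $t$ \emph{good} if the fraction of $\rho$-mass on each side is within $\frac14N_t^{-1/4}$ of $\frac12$.

\begin{lemma}[Good cuts keep boxes round]\label{lem:round}
Let $(R_g,\rho)$ be admissible at depth $g$. For $g\le t<h$, let $R_{t+1}$ be one side of a good cut of $R_t$ in coordinate $j(t)$. Then all sides of $R_h$ are $\asymp\ell_h$, and $\rho(R_h)=2^{g-h}\rho(R_g)\exp(O(N_h^{-1/4}))$.
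\end{lemma}

\begin{proof}
The mass estimate follows by multiplying the mass fractions. Since $\rho\asymp1$, the cut at depth $t$ keeps a fraction $u_t\in[c,1-c]$ of the side length. Hence $\diam R_t\lesssim(1-c)^{(t-g)/d}$. Moreover,
\[
u_t=\tfrac12+O\bigl(N_t^{-1/4}+(\diam R_t+\tau)^\gamma\bigr).
\]
These errors have a bounded sum, because $H\tau^\gamma\lesssim1$. So the product of $2u_t$ over the cuts in any one coordinate is $\asymp1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cascade}}]
For an active node $w$, let $S_w$ be its common set, and let $R_w$ be the part of $R$ cut out by the pivots of its ancestors. Call $w$ \emph{regular} if all those cuts are good. Call $a$, $b$ and the fixed points \emph{special}; in (ii) take $q=1$. Call $w$ \emph{clean} if $S_w\cup\{a_w,b_w\}$ has no special point. Active children of clean nodes are clean. At each depth at most $2(q+2)$ active nodes are not clean, since a point occupies at most one node in each sorting.

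\medskip\noindent\textbf{Step 1: one generation.}
Let $\mathcal F_w$ record, for each strict ancestor of $w$, the label of its pivot, the position of its cut, and the side of each of its other labels. Each of these observations imposes separate constraints on separate points. So the points of $S_w\cup\{a_w,b_w\}$ are independent given $\mathcal F_w$, and the non-special points of $S_w$ are $\rho$-points in $R_w$.

Let $w$ be active and regular, of depth $t$. If $q\le N_t^{1/2}$, Hoeffding's inequality shows that the cut at $w$ is bad with conditional probability $\lesssim\exp(-cN_t^{1/2})$. In all cases, therefore,
\begin{equation}\label{eq:bad}
\Pp(\text{the cut at $w$ is bad}\mid\mathcal F_w)\lesssim q^6N_t^{-3},
\end{equation}
and the factor $q^6$ is not needed if $w$ is clean.

Now let $w$ also be clean. Each endpoint is a former pivot. If it was the pivot of a cut in coordinate $i$, it is a $\rho$-point on a face of $R_w$ orthogonal to axis $i$. The two axes define the type of $w$. If the type is $\{j(t),j(t)\}$, the endpoints have distinct $j(t)$th coordinates, so they lie on opposite faces and a crossing is certain. Given the position of a good cut, an endpoint whose axis is not $j(t)$ falls on each side with probability $\frac12+O(\eta_t)$, where $\eta_t=N_t^{-1/4}+\ell_t^\gamma$. It does so independently of the other endpoint. The types of the children follow the rules of the ideal cascade, so Lemma~\ref{lem:ideal} gives
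\begin{equation}\label{eq:step}
\E\Bigl[\sum_{w'\text{ regular active child of }w}\varphi_{t+1}(w')\Bigm|\mathcal F_w\Bigr]=(\lambda+O(\eta_t))\,\varphi_t(w).
\end{equation}
Note that $\sum_t\eta_t\lesssim1$.

\medskip\noindent\textbf{Step 2: proof of (i).}
Let $\Phi_t$ be the expected sum of $\varphi_t$ over clean regular active nodes of depth $t$. By \eqref{eq:step}, $\Phi_{t+1}\le(\lambda+C\eta_t)\Phi_t+Cq$. Hence, in both (i) and (ii),
\begin{equation}\label{eq:count}
\E\,\#\{\text{regular active nodes of depth }t\}\lesssim q\lambda^{t-g}.
\end{equation}
A regular active leaf contributes $O(1)$ to the sum in (i), by Lemma~\ref{lem:round}. Any other active leaf lies below a regular active node $w$, of some depth $t$, whose cut is bad. There are $N_t$ leaves below $w$. Their projected endpoints lie in $\overline{R_w}$, so each contributes $O(\ell_t^2/\tau^2)=O(N_t)$. By \eqref{eq:bad} and \eqref{eq:count}, the expected total is
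\[
\lesssim q\lambda^{H-g}+\sum_{t=g}^{H-1}q\lambda^{t-g}\,q^6N_t^{-3}\,N_t^2\lesssim q^7\lambda^{H-g}=q^7N_g^\beta .
\]

\medskip\noindent\textbf{Step 3: the first moment in (ii).}
Choose a constant $t_0\ge4d$ so large that the relative errors in \eqref{eq:step}, summed over $t_0\le t\le t_1:=H-t_0$, total at most $1/2$. Take $N_g$ large compared with $2^{2t_0}$.

Follow the nodes that contain $b$. Given $\mathcal F_w$, the law of $b$ is comparable to the uniform law on $R_w$, or on a face of $R_w$ orthogonal to one fixed axis. At a good cut in any other coordinate, a crossing therefore has probability at least $c$. So with probability at least $c$, two crossings occur within $4d$ levels and all cuts on the way are good. At the second crossing, the child that does not contain $b$ is clean. An active node always has an active child, so $\Phi_{g+t_0}\ge c$. Then \eqref{eq:step} gives $\Phi_{t_1}\gtrsim N_g^\beta$.

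A clean regular active node $w$ of depth $t_1$ has $2^{t_0}+1$ points. Given $\mathcal F_w$, they are independent $\rho$-points in a box with sides $\gtrsim\tau$, or on its faces. With conditional probability at least $1/2$, they are pairwise at least $c\tau$ apart. In that case some active leaf below $w$ has endpoints at least $c\tau$ apart. The number $G'$ of such separated nodes satisfies $\E G'\gtrsim N_g^\beta$.

\medskip\noindent\textbf{Step 4: the second moment in (ii).}
Let $G\ge G'$ count the regular active nodes of depth $t_1$, and let $G_w$ count those descending from $w$. Then $G^2=G+2\sum_wG_{w0}G_{w1}$, summed over regular active $w$ of depth less than $t_1$ with a good cut. Condition on $\mathcal F_w$, on the positions of the endpoints and the pivot of $w$, and on the sides of the other labels. The two halves of $S_w$ are then independent families of $\rho$-points in admissible boxes. Applying \eqref{eq:count} to each child, and then to $w$, gives
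\[
\E G^2\lesssim\sum_{t=g}^{t_1}\lambda^{t-g}\lambda^{2(t_1-t)}\lesssim N_g^{2\beta}.
\]
The Paley--Zygmund inequality for $G'$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
Apply both parts of Theorem~\ref{thm:cascade} with $g=0$, $R=[0,1]^d$ and $\rho=f$.
\end{proof}

\section{The barrier for all orderings}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:barrier}}]
\textbf{Step 1: the optimal cost.}
The identity matching gives $\E W_2^2\le d\sigma^2$. Since $n\sigma^d\le1$, a union bound gives $\Pp(\min_i|X_1-Y_i|\le\eta\sigma)\lesssim\eta^d$. Taking $\eta$ small shows that $\E W_2^2\gtrsim\sigma^2$.

\medskip\noindent\textbf{Step 2: a stationary motion made of noise steps.}
Let $T=\lceil1/s\rceil$ and $\Delta=\tau/T\in[\sigma/2,\sigma]$. Take $\tilde U$ uniform on $(\R/2\mathbb Z)^d$ and, independently, $V$ uniform on $[-1,1]^d$. Obtain $U(t)$ from $\tilde U+tV$ by replacing each coordinate with its distance to $2\mathbb Z$. This is a billiard path in the cube. Each $U(t)$ is uniform, and the law of $(U(t),U(t'))$ depends only on $|t-t'|$.

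For $|t-t'|=\Delta/2$, this law has density at most $(2/\Delta)^d\one\{\|x-y\|_\infty\le\sigma\}$. So the law of $(X_1,Y_1)$ is a mixture of this law, with a constant weight $\omega\in(0,1)$, and a residual law.

Make each label \emph{mobile} with probability $\omega$, independently. For a mobile label, let $X_i(t)$ be an independent billiard path, and set $Y_i^{(k)}=X_i((k+\frac12)\Delta)$. For any other label, draw a pair from the residual law, and let $(X_i(t),Y_i^{(k)})$ equal that pair for all $t$ and $k$. Then
\begin{equation}\label{eq:couple}
(X(k\Delta),Y^{(k)})\ \text{ and }\ (X((k+1)\Delta),Y^{(k)})\ \text{ both have the law of }(X,Y).
\end{equation}

\medskip\noindent\textbf{Step 3: ranks change by time $\tau$.}
Let $r_k$ be the rank of label $1$ in $X(k\Delta)$. Let $Q$ be the cube of half-side $c_1\tau$ centred at $X_1(0)$, where $c_1\le\frac12$ and $M(2c_1)^d\le\frac12$. For $i\ge2$, let $E_i$ be the event that:
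\begin{itemize}
\item labels $1$ and $i$ are mobile, and $X_1(0)\in[\frac14,\frac34]^d$;
\item they are the only labels in $Q$ at time $0$;
\item $X_1(\tau)$ and $X_i(\tau)$ lie in $Q$.
\end{itemize}
These events are disjoint. For $\tau\le\frac18$ neither path is reflected, and each event has probability $\gtrsim1/n$.

Given $E_i$, the cloud $X(0)$ and the other paths, the points $X_1(\tau)$ and $X_i(\tau)$ are independent and uniform on $Q$. Exchanging them preserves the final set and $r_0$, but changes $r_T$. Hence $\Pp(r_T\ne r_0\mid E_i)\ge\frac12$, and so $\Pp(r_T\ne r_0)\ge c_2$ for a constant $c_2>0$.

\medskip\noindent\textbf{Step 4: conclusion.}
Call a label \emph{isolated} if no other point of its cloud is within $\eta\tau$ of it. Speeds are bounded, and at each fixed time the cloud is an i.i.d.\ sample from $f$. A union bound over $O(1/\eta)$ equally spaced times shows that label $1$ fails to be isolated at some time in $[0,\tau]$ with probability $O(\eta^{d-1})$. Since $d\ge2$, we can fix $\eta$ so that this is at most $c_2/2$.

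With probability at least $c_2/2$, there is then a $k<T$ such that $r_k\ne r_{k+1}$ and label $1$ is isolated at both times. One of these two ranks differs from the rank of label $1$ in $Y^{(k)}$. By \eqref{eq:couple},
\[
\Pp(\text{label 1 is isolated in $X$ and has different ranks in $X$ and $Y$})\ge\frac{c_2}{4T}\gtrsim s .
\]
By exchangeability, $\E\,\Mis\gtrsim s$ and
\[
\tau^2s\lesssim\E\,\frac1n\sum_w|X_{\pi_X(w)}-X_{\pi_Y(w)}|^2\le2\,\E\,\Cost^2+2d\sigma^2 .
\]
Finally, $\sigma^2\lesssim\E W_2^2\le\E\,\Cost^2$ by Step 1.
\end{proof}

\section{The lower bound in the last-mile law}

We attach an open box to each node, with faces passing through points of sibling nodes. Put $A_\emptyset=(0,1)^d$. For $v$ of depth $h$ and $j=j(h)$, put
\[
A_{v0}=A_v\cap\Bigl\{x_j<\min_{i\in I_{v1}}X_i^j\Bigr\},\qquad
A_{v1}=A_v\cap\Bigl\{x_j>\max_{i\in I_{v0}}X_i^j\Bigr\}.
\]
Then $I_v=\{i:X_i\in A_v\}$. From now on, $v$ is \emph{regular} if all the cuts that produced $A_v$ are good for the weight $f$. In that case the sides of $A_v$ are $\asymp\ell_h$, by Lemma~\ref{lem:round}. Let $\mathcal G_v$ be generated by $I_v$ and the pairs $(X_i,Y_i)$ with $i\notin I_v$.

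\begin{lemma}[Cells]\label{lem:cells}
Let $v$ have depth $h$.
\begin{enumerate}
\item[(a)] For each set $I$ of $N_h$ labels there is a box $A(I)$, depending only on $(X_i)_{i\notin I}$, such that $\{I_v=I\}=\{X_i\in A(I)\text{ for all }i\in I\}$. On this event $A_v=A(I)$, and the boxes of the ancestors of $v$ and the other label sets of depth $h$ are functions of $(X_i)_{i\notin I}$. In particular, given $\mathcal G_v$, the $X_i$ with $i\in I_v$ are independent $f$-points in $A_v$.
\item[(b)] For every $r$, $\Pp(v\text{ is not regular})\lesssim N_h^{-r}$. The ratio $\diam(A_v)/\ell_h$ has bounded moments. If $h<H$, the shortest side $L_v$ of $A_v$ satisfies $\E L_v^{-1}\lesssim\ell_h^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start with the points outside $I$ and follow the path to $v$. At depth $t$, remove the $N_{t+1}$ remaining points that are highest in coordinate $j(t)$ if the path goes to the lower child, and the lowest ones otherwise. Record the open half-space beyond the removed points. Let $A(I)$ be the intersection of these half-spaces with the open cube. Then $I_v=I$ exactly when all points of $I$ lie in $A(I)$. In that case the removed sets are the label sets of the siblings along the path.

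(b) The successive mass fractions along the path are independent, with laws $\mathrm{Beta}(N_{t+1}+1,N_{t+1})$. The cut at depth $t$ is thus bad with probability $\lesssim\exp(-cN_t^{1/2})$. If it is the first bad cut, then $\diam A_v\lesssim\ell_t\le\ell_hN_t$. This gives the first two claims. For $h<H$,
\[
\E\,\mu(A_v)^{-2}=\prod_{t<h}\frac{N_t(N_t-1)}{N_{t+1}(N_{t+1}-1)}\lesssim4^h .
\]
Now use $L_v^{-1}\le M(\diam A_v)^{d-1}/\mu(A_v)$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}: lower bounds}]
The estimate for $W_2$ is part of Theorem~\ref{thm:barrier}. If $N_*$ is bounded, then $s\asymp1$ and that theorem also gives the lower bounds. So let $N=N_*$ be large, and put $h=h_*$ and $j=j(h)$.

\medskip\noindent\textbf{Step 1: exchanges.}
For $v$ of depth $h$, let $a,b$ be the two middle labels of $I_v$ in coordinate $j$. Let $\mathsf S_vX$ be the cloud obtained by exchanging $X_a^j$ and $X_b^j$. This changes no label set of depth at most $h$. The maps $\mathsf S_v$ are therefore commuting involutions. They preserve Lebesgue measure, since they are piecewise permutations of coordinates.

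Let $\Gamma_v$ count the leaves below $v$ at which the sortings of $X$ and $\mathsf S_vX$ have different labels and points at least $c_1\tau$ apart. Define
\[
E_v'=\{|X_a^j-X_b^j|\le C_1\sigma,\ |Y_a^j-Y_b^j|\le2C_1\sigma\},\qquad E_v=E_v'\cap\{\Gamma_v\ge c_1N^\beta\}.
\]
For fixed $Y$, both $E_v'$ and $\Gamma_v$ are invariant under all the exchanges.

\medskip\noindent\textbf{Step 2: many of the events $E_v$ occur.}
Condition on $\mathcal G_v$, and suppose that $v$ is regular. Say $X_a^j<X_b^j$. The middle gap has mean $O(\ell_h/N)$, which is $O(\sigma)$ by \eqref{eq:cross}. So with probability at least $1/2$, the gap is at most $C_1\sigma$ and the cut of $A_v$ at $X_a^j$ is good.

Condition further on $a$, $b$, their $j$th coordinates, and the sides of the other labels. Below $v0$, the exchange replaces $X_a$ by a point on a face of $A_v\cap\{x_j<X_a^j\}$, whose law is comparable to the uniform law there. Theorem~\ref{thm:cascade}(ii) applies. As the noise is independent of $X$, for suitable $c_1,C_1$ we obtain
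\[
\Pp(E_v\mid\mathcal G_v)\ge c_2\one\{v\text{ regular}\}.
\]
Hence $\Sigma=\sum_v\one_{E_v}$ has mean $\gtrsim2^h$.

By Lemma~\ref{lem:cells}(a), $E_{v'}\in\mathcal G_v$ for $v'\ne v$. Enumerate the nodes, and let $p_v$ be the conditional probability of $E_v$ given the earlier indicators. Then $\Sigma-\sum_vp_v$ has second moment at most $2^h$. Also $p_v\ge c_2(1-p_v')$, where $p_v'$ is the corresponding conditional probability that $v$ is not regular, and $\E p_v'\lesssim1/N$. The inequalities of Chebyshev and Markov give $\Sigma\ge c_22^h/4$ with probability $1-O(2^{-h}+N^{-1})$.

\medskip\noindent\textbf{Step 3: the noisy cloud cannot detect the exchanges.}
Condition on $Y$ and on the orbit of $X$ under the exchanges. One binary choice remains at each $v$. The joint density of $(X,Y)$ is a product over the sets $I_v$, so these choices are independent. On $E_v'$, the odds at $v$ are at most
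\[
(M/m)^2\exp\bigl(\sigma^{-2}|X_a^j-X_b^j|\,|Y_a^j-Y_b^j|\bigr)\le C
\]
in either direction.

Let $M_v$ count the leaves $w$ below $v$ with $\pi_X(w)\ne\pi_Y(w)$. Let $M_v'$ count those with $|X_{\pi_X(w)}-Y_{\pi_Y(w)}|\ge c_1\tau/2$. Each depends only on the choice at $v$. By the triangle inequality, the two possible values of $M_v$ add up to at least $\Gamma_v$, and the same holds for $M_v'$. So each of $\sum_vM_v$ and $\sum_vM_v'$ stochastically dominates $\frac12c_1N^\beta\,\mathrm{Bin}(\Sigma,c)$.

Since $2^hN^\beta\asymp ns^\theta$, the lower bounds in expectation follow. If $n\sigma\to\infty$ and $s\to0$, then $2^h\to\infty$ and $N\to\infty$, and the bounds hold with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:block}}]
Lemmas~\ref{lem:round} and \ref{lem:cells} hold for block schedules with the same proofs. In Step 1 of the proof of Theorem~\ref{thm:cascade}, every type has crossing probability at least $\frac12-O(\eta_t)$. So the lower bound in \eqref{eq:step} holds with $\varphi\equiv1$ and with $3/2$ in place of $\lambda$. Step 3 of that proof then shows that the expected number of active leaves with endpoints at least $c\tau$ apart is $\gtrsim N_g^{\log_2(3/2)}$.

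In the preceding proof, Step 2 now gives $\E[\Gamma_v;E_v']\gtrsim N_*^{\log_2(3/2)}$. Step 3 shows that $\E M_v$ and $\E M_v'$ are at least $c\,\E[\Gamma_v;E_v']$. Sum over $v$ and use \eqref{eq:cross}. Bounded $N_*$ is again covered by Theorem~\ref{thm:barrier}.
\end{proof}

\section{The upper bound in the last-mile law}

We use two standard facts. The first is Rosenthal's inequality \cite{Rosenthal}: for independent $V_i\ge0$ and $r\ge1$,
\[
\E\Bigl(\sum_iV_i\Bigr)^r\lesssim\Bigl(\sum_i\E V_i\Bigr)^r+\sum_i\E V_i^r .
\]
The second is the maximal inequality for the VC class of boxes \cite[Sections 2.2 and 2.6]{VW}: for fixed points $z_1,\dots,z_q$ and independent uniform signs $e_i$, the variable $\sup_B|\sum_ie_i\one_B(z_i)|$ has $L^r$ norm $\lesssim\sqrt q$.

We first bring the noisy cloud back into the cube. Let $F$ be the distribution function of $\mathrm{Unif}[0,1]*\mathcal N(0,\sigma^2)$, and put $Z_i^j=F(Y_i^j)$. Then $\pi_Z=\pi_Y$. Let $\nu$ be the law of $Z_i$, and put $\zeta_i=1+\|\varepsilon_i\|_\infty$.

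\begin{lemma}[The transformed noise]\label{lem:noise}
We have $\|Z_i-X_i\|_\infty\le\sigma\zeta_i$. Moreover, the following hold for boxes in the cube.
\begin{enumerate}
\item[(a)] If $\ell\ge\sigma$ and $\diam B\lesssim\ell$, then $|\nu(B)-\mu(B)|\lesssim\sigma\ell^{d-1+\gamma}$.
\item[(b)] Let $R\subset A$, with $\dist(R,\partial A)\ge4\sigma$ and the sides of $R$ of order $\ell_g$. There is a coordinatewise map $\Psi$ of $\R^d$, with all slopes in $[\frac12,1]$, and a weight $\rho$ with $(\Psi(R),\rho)$ admissible at depth $g$, such that $\Psi(Z_1)$ given $\{X_1\in A,\ Z_1\in R\}$ is a $\rho$-point in $\Psi(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[y]$ be the point of $[0,1]$ nearest to $y$. Then $F(y)=\E\bigl([y-\sigma\varepsilon_1^1]\bigr)$, so $|F(y)-[y]|\le\sigma$. This gives the first claim.

Let $\prod_j\kappa(x_j,z_j)$ be the density of $Z_1$ given $X_1=x$. If $X_1$ were uniform, $Z_1$ would be uniform too. So $\kappa(\cdot,z)$ is a probability density, namely that of $\mathcal N(y,\sigma^2)$ conditioned on $[0,1]$, where $y=F^{-1}(z)$. On each side of $[y]$, the distance $u$ to $[y]$ has density proportional to $e^{-u^2/2\sigma^2}$ times a nonincreasing function. Its mean is therefore at most $\sigma$, and
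\begin{equation}\label{eq:back}
\int_0^1|x-z|\,\kappa(x,z)\,dx\le2\sigma .
\end{equation}

(a) Fix $x_0\in B$. Because the noise preserves the uniform law,
\[
\nu(B)-\mu(B)=\int\bigl(f(x)-f(x_0)\bigr)\,\E\bigl[\one_B(Z_1)-\one_B(x)\mid X_1=x\bigr]\,dx .
\]
For a given $\varepsilon_1$, the indicators differ only if $\dist(x,\partial B)\le\sigma\zeta_1$. This set has volume $O(\sigma\ell^{d-1}\zeta_1^d)$, and $|f(x)-f(x_0)|\lesssim(\ell\zeta_1)^\gamma$ on it.

(b) Let $w_j(z)$ be the integral of $\kappa(\cdot,z)$ over the $j$th side of $A$. By \eqref{eq:back}, $\frac12\le w_j\le1$ on the $j$th side of $R$. The conditional density of $Z_1$ is proportional to $\bar f(z)\prod_jw_j(z_j)$, where $\bar f(z)$ is a weighted average of $f$ over $A$. By \eqref{eq:back} again, $\bar f(z)=f(z)+O(\sigma^\gamma)$. Take $\Psi_j'=w_j$ on the $j$th side of $R$ and $\Psi_j'=1$ elsewhere, and let $\rho=\bar f\circ\Psi^{-1}$. This is admissible because $\sigma\le\tau$.
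\end{proof}

For boxes $A,B$, let $\delta(A,B)$ be the largest difference between corresponding endpoints of their sides. For a node $v$ of depth $h$ and $x\ge1$, define
\[
U_v(x)=\sum_{i=1}^n\zeta_i\one\{\dist(X_i,\partial A_v)\le\sigma(x+\zeta_i)\},
\]
\[
V_v=\sup_B\frac{\bigl|\#\{i:Z_i\in B\}-N_h-n(\nu(B)-\mu(A_v))\bigr|}{\bigl(k_h(1+\delta(A_v,B)/\sigma)\bigr)^{3/4}} .
\]
The supremum is over boxes in the cube with $\delta(A_v,B)\le C_2\ell_h$, where $C_2$ is a large fixed constant.

\begin{lemma}[Boundary layers]\label{lem:layer}
We have $\|U_v(x)\one\{v\text{ regular}\}\|_{L^r}\lesssim(1+k_hx)(1+\sigma x/\ell_h)^{d-1}$. If $h\le h_*$, then $V_v\one\{v\text{ regular}\}$ has bounded moments.
\end{lemma}

\begin{proof}
Let $A_0\supset\dots\supset A_h=A$ be the boxes along the path to $v$. Condition on these boxes, on their label sets, and on the labels of the $h$ points that define the cuts. Assume that $v$ is regular.

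The points are now independent. There are $N_h$ $f$-points in $A$. For each $t<h$ there are $N_{t+1}-1$ $f$-points in $A_t\setminus A_{t+1}$, and one \emph{cut point}, which is an $f$-point on the new face of $A_{t+1}$. By Lemma~\ref{lem:round}, the densities of the points other than cut points add up to
\begin{equation}\label{eq:intensity}
nf\cdot\bigl(1+O(N_h^{-1/4})\bigr)
\end{equation}
on the whole cube. The cut point of depth $t$ lies within distance $y$ of $A$ with probability $O((\ell_h+y)/\ell_t)$. These probabilities sum to $O(1+y/\ell_h)$.

The $y$-neighbourhood of $\partial A$ has volume $O(y(\ell_h+y)^{d-1})$, and the $\zeta_i$ are independent of $X$. So for every $r$, the $r$th moments of the terms of $U_v(x)$ sum to $O((1+k_hx)(1+\sigma x/\ell_h)^{d-1})$. Rosenthal's inequality gives the first claim.

Now let $h\le h_*$, so that $k_h\ge\frac12$. Fix $1\le x\lesssim\ell_h/\sigma$, and consider the boxes with $\delta(A,B)\le\sigma x$. Put $\psi_B(i)=\one_B(Z_i)-\one_A(X_i)$, so that $\sum_i\psi_B(i)=\#\{i:Z_i\in B\}-N_h$. The term $\psi_B(i)$ vanishes unless $i$ contributes to $U_v(x)$. Symmetrization and the maximal inequality show that $\sup_B|\sum_i(\psi_B(i)-\E\psi_B(i))|$ has conditional $L^r$ norm $O((k_hx)^{1/2})$. By \eqref{eq:intensity} and the bound on cut points,
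\[
\sum_i\E\psi_B(i)=n(\nu(B)-\mu(A))+O\bigl(N_h^{-1/4}k_hx+1\bigr).
\]
Take $x=1+\delta(A,B)/\sigma$ in this last estimate. Since $\frac12\le k_hx\lesssim N_h$, the error is $O((k_hx)^{3/4})$, and it contributes $O(1)$ to $V_v$. For the centred part, group the boxes by dyadic values $x=2^i$. Its contribution has $L^r$ norm $\lesssim\sum_{i\ge0}(k_h2^i)^{-1/4}\lesssim1$.
\end{proof}

Let $J_v$ and $B_v$ be the label sets and boxes of the cloud $Z$, defined in the same way as $I_v$ and $A_v$. Put $\delta_v=\delta(A_v,B_v)$. Choose $c_0$ so that every regular box of depth $h$ has sides at least $4c_0\ell_h$. Call $v$ \emph{tame} if it is regular and if every node $u$ on its path, including $v$, satisfies $\delta_u\le c_0\ell_t$, where $t$ is the depth of $u$. The root is tame.

\begin{lemma}[The trees stay close above the crossover]\label{lem:track}
If $v$ has depth $h\le h_*$, then $\sigma^{-1}\delta_v\one\{v\text{ tame}\}$ has bounded moments, and $\Pp(v\text{ is not tame})\lesssim N_h^{-r}$ for every $r$.
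\end{lemma}

\begin{proof}
Let $h\ge1$, and work on the event $\Omega_v$ that $v$ is regular and its parent is tame. Index the nodes of the path by their depth $t\le h$, and put $x_t=1+\delta_t/\sigma$. A new cut lies inside the parent box, so $\delta_t\le C_2\ell_t$ for all $t\le h$. The box $B_t$ contains exactly $N_t$ points of $Z$. The definition of $V_t$ and Lemma~\ref{lem:noise}(a) therefore give
\begin{equation}\label{eq:mass}
|\mu(B_t)-\mu(A_t)|\lesssim\sigma\ell_t^{d-1}\bigl(\ell_t^\gamma+k_t^{-1/4}V_t\,x_t^{3/4}\bigr).
\end{equation}

Let $t<h$. Suppose that $A_{t+1}$ keeps the fraction $u$ of the side of $A_t$ that is cut. Let $B'$ be the corresponding part of $B_t$ with the same fraction $u$. Then $\delta(A_{t+1},B')\le\delta_t$ and $|B'|-|A_{t+1}|=u(|B_t|-|A_t|)$. The sets $A_t\triangle B_t$ and $A_{t+1}\triangle B'$ have volume $O(\delta_t\ell_t^{d-1})$, and $f$ varies by $O(\ell_t^\gamma)$ on $A_t\cup B_t$. Hence
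\[
|\mu(B')-\mu(A_{t+1})|\le|\mu(B_t)-\mu(A_t)|+C\delta_t\ell_t^{d-1+\gamma}.
\]
The boxes $B'$ and $B_{t+1}$ differ in only one face, whose area is $\gtrsim\ell_t^{d-1}$. So $\delta(B',B_{t+1})\lesssim\ell_t^{1-d}|\mu(B')-\mu(B_{t+1})|$. Using \eqref{eq:mass} at depths $t$ and $t+1$, we obtain
\[
x_{t+1}\le(1+C\ell_t^\gamma)\,x_t+C\bigl(k_t^{-1/4}V_t\,x_t^{3/4}+k_{t+1}^{-1/4}V_{t+1}\,x_{t+1}^{3/4}\bigr).
\]

Put $x^*=\max_{t\le h}x_t$ and $V^*=\sum_{t\le h}k_t^{-1/4}V_t$. Since $x_0=1$ and $\sum_t\ell_t^\gamma\lesssim1$, we get $x^*\lesssim1+V^*(x^*)^{3/4}$. Thus $x^*\lesssim(1+V^*)^4$. Also $\sum_{t\le h_*}k_t^{-1/4}\lesssim1$, so $V^*\one_{\Omega_v}$ has bounded moments by Lemma~\ref{lem:layer}. The same is then true of $x_h\one_{\Omega_v}$, which proves the first claim.

Since $\ell_h/\sigma\ge N_h^{1/d}$, Markov's inequality gives $\Pp(\Omega_v,\ \delta_v>c_0\ell_h)\lesssim N_h^{-r}$. Sum this over the nodes of the path, and add the probability that $v$ is not regular.
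\end{proof}

For two assignments $\pi,\pi'$ of labels to the same set of leaves, define the metric
\[
D(\pi,\pi')=\Bigl(\sum_w\bigl(\one\{\pi(w)\ne\pi'(w)\}+\tau^{-2}|Z_{\pi(w)}-Z_{\pi'(w)}|^2\bigr)\Bigr)^{1/2}.
\]

\begin{lemma}[Comparison below the crossover]\label{lem:compare}
Let $u$ have depth $g\ge h_*$, and put $I=I_u$ and $A=A_u$. Let $J$ be a random set of $N_g$ labels, $B$ a random box, $\delta\ge0$ a random variable and $\Omega$ an event. Assume the following.
\begin{enumerate}
\item[(1)] $A,B,\delta,\Omega$ are determined by $I$, $J$ and the pairs $(X_i,Z_i)$ with $i\notin I\cap J$. Given these data, the remaining pairs are independent copies of $(X_1,Z_1)$ conditioned on $A\times B$.
\item[(2)] On $\Omega$, the node $u$ is regular, and $B$ contains all points of $A$ farther than $\delta$ from $\partial A$. Moreover, $Z_i\notin B$ for $i\in I\setminus J$, and $\dist(X_i,\partial A)\le\delta+\sigma\zeta_i$ for $i\in J\setminus I$.
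\item[(3)] $\one_\Omega\,\delta/\sigma$ has bounded moments.
\end{enumerate}
Sort both $I$ and $J$ from depth $g$ using the points $Z_i$, and let $D_u$ be the distance between the results. Then
\[
\E[D_u^2;\Omega]\lesssim N_g^\beta\,\Pp(I\ne J)^{9/10}.
\]
\end{lemma}

\begin{proof}
Put $x=4+\delta/\sigma$ and $U=U_u(x)$. Since $k_g\le1$, Lemma~\ref{lem:layer} gives $\|U_u(2^i)\one_\Omega\|_{L^r}\lesssim2^{id}$. Splitting according to the dyadic size of $x$, and using (3) and the Cauchy--Schwarz inequality, shows that $(x+U)\one_\Omega$ has bounded moments.

We have $D_u=0$ if $I=J$, so we work on $\Omega\cap\{I\ne J\}$. Let $R\subset B$ consist of the points of $A$ farther than $\sigma x$ from $\partial A$. Call $i\in I\cup J$ \emph{ordinary} if $i\in I\cap J$ and $Z_i\in R$, and \emph{special} otherwise. By (2), every special label contributes to $U$. So the number $q$ of special labels is at most $U$, and their points $Z_i$ lie within $2\sigma(x+U)$ of $\partial A$.

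Suppose first that $\sigma x>c_0\ell_g$. Then $N_g=k_g\ell_g/\sigma\lesssim x$, and all the points $Z_i$, $i\in I\cup J$, lie within $O(\sigma(x+U))$ of each other. Hence $D_u^2\lesssim(x+U)^3$.

Otherwise the sides of $R$ are $\asymp\ell_g$. Condition on the data in (1), on the set of ordinary labels, and on the special pairs. The ordinary pairs are then independent copies of $(X_1,Z_1)$ conditioned on $A\times R$. Apply the map $\Psi$ of Lemma~\ref{lem:noise}(b). It preserves sortings and changes distances by at most a factor of two.

Pass from $I$ to $J$ by at most $q$ single replacements of special labels. Theorem~\ref{thm:cascade}(i) applies to each replacement. Removing the projection $\Pi$ adds $O(q\Delta^2/\tau^2)$, where $\Delta\lesssim\sigma(x+U)$ is the largest distance from a special point to $R$. By the triangle and Cauchy--Schwarz inequalities, the conditional mean of $D_u^2$ is
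\[
\lesssim q^2\bigl(q^7N_g^\beta+q\Delta^2/\tau^2\bigr)\lesssim(x+U)^9N_g^\beta .
\]
Altogether, $\E[D_u^2;\Omega]\lesssim N_g^\beta\,\E[(x+U)^9;\Omega,\ I\ne J]$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}: upper bounds}]
We have $n\,\Mis\le D(\pi_X,\pi_Y)^2$. Since $X_i$, $Y_i$ and $Z_i$ are within $O(\sigma\zeta_i)$ of each other,
\[
\E\,\RRM^2\lesssim\frac{\tau^2}{n}\,\E D(\pi_X,\pi_Y)^2+\tau^2s^2 .
\]
By \eqref{eq:cross}, it is enough to prove that $\E D(\pi_X,\pi_Y)^2\lesssim nN_*^{\beta-1}$.

Let $\pi^{(g)}$ be the hybrid sorting that splits by $X$ at depths less than $g$, and by $Z$ from depth $g$ on. Then $\pi^{(0)}=\pi_Y$ and $\pi^{(H)}=\pi_X$, so
\begin{equation}\label{eq:hybrid}
D(\pi_Y,\pi_X)\le D(\pi^{(0)},\pi^{(h_*)})+\sum_{g=h_*}^{H-1}D(\pi^{(g)},\pi^{(g+1)}).
\end{equation}

\medskip\noindent\textbf{Step 1: the first term.}
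Below a node $u$ of depth $h_*$, the two hybrids sort $J_u$ and $I_u$ by $Z$. Apply Lemma~\ref{lem:compare} with $J=J_u$, $B=B_u$, $\delta=\delta_u$ and $\Omega=\{u\text{ tame}\}$. Condition (1) follows from the description of $\{I_u=I\}$ in Lemma~\ref{lem:cells}(a), which applies equally to $\{J_u=J\}$. Condition (2) follows from the definition of $\delta_u$, and (3) is Lemma~\ref{lem:track}. The tame nodes thus contribute $O(2^{h_*}N_*^\beta)$ to $\E D(\pi^{(0)},\pi^{(h_*)})^2$.

Any other leaf $w$ has a last tame ancestor $v$, of depth $t<h_*$. For a given $t$, this has probability $O(N_t^{-2})$ by Lemma~\ref{lem:track}. The two labels at $w$ lie in $I_v$ and $J_v$. Their $Z$-points are therefore $O(\ell_t+\sigma\zeta_i)$ apart, where $i=\pi^{(h_*)}(w)$. Each label $i$ occurs at one leaf, so these leaves contribute
\[
\lesssim n\sum_{t<h_*}N_t^{2/d-2}+ns^2\lesssim nN_*^{-1}+ns^2 .
\]
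Hence $\E D(\pi^{(0)},\pi^{(h_*)})^2\lesssim nN_*^{\beta-1}$.

\medskip\noindent\textbf{Step 2: new replacements are rare.}
Let $v$ have depth $g$, with $h_*\le g<H$, and put $j=j(g)$ and $N=N_g$. Let $u$ be a child of $v$. Let $J$ be the half of $I_v$ that goes to $u$ when $I_v$ is split by $Z$. Below $u$, the hybrids $\pi^{(g+1)}$ and $\pi^{(g)}$ sort $I_u$ and $J$ by $Z$. We claim that
\begin{equation}\label{eq:rare}
\Pp(I_u\ne J)\lesssim k_g .
\end{equation}

If $I_u\ne J$, then two labels $i,i'\in I_v$ on opposite sides of the $X$-median satisfy $|X_i^j-X_{i'}^j|\le\sigma(\zeta_i+\zeta_{i'})$. Given $\mathcal G_v$, the $j$th coordinates in $I_v$ are i.i.d.\ with density $O(1/L_v)$. At most $q$ pairs of ranks on opposite sides of the median differ by $q$. For $N$ uniform points, the gap between two ranks that differ by $q$ is at most $y$ with probability
\[
\Pp(\mathrm{Bin}(N,y\wedge1)\ge q)\lesssim\frac{Ny+(Ny)^3}{q^3}.
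\]
Take $y=C\sigma(\zeta_i+\zeta_{i'})/L_v$, sum over the pairs, and average over the noise. With $\chi=N\sigma/L_v$, this gives $\Pp(I_u\ne J\mid\mathcal G_v)\lesssim\min(1,\chi+\chi^3)\lesssim\chi$. Lemma~\ref{lem:cells}(b) now yields \eqref{eq:rare}.

\medskip\noindent\textbf{Step 3: the cost of new replacements.}
Take $u=v0$; the other child is symmetric. Let $\xi$ and $\xi'$ be the $(N/2+1)$th smallest values of $X_i^j$ and of $Z_i^j$ over $i\in I_v$. Apply Lemma~\ref{lem:compare} with
\[
B=(0,1)^d\cap\{z_j<\xi'\},\qquad\delta=|\xi-\xi'|,\qquad\Omega=\{u\text{ regular}\}.
\]
Condition (2) is immediate. For (1), Lemma~\ref{lem:cells}(a) shows that $I_v$ is determined by $I_u$ and the points outside it. A subset of $I_v$ of size $N/2$ equals $J$ exactly when each of its $Z_i^j$ is below the minimum over the rest of $I_v$. So the only constraint on a common pair is that it lie in $A_u\times B$. For (3), a label of $I_v$ whose $j$th coordinate moves across or away from the value $\xi$ contributes to $U_u(1)$, and so it moves by at most $\sigma U_u(1)$. Hence $\delta\le\sigma U_u(1)$, and Lemma~\ref{lem:layer} applies. With \eqref{eq:rare} we obtain $\E[D_u^2;\Omega]\lesssim N^\beta k_g^{9/10}$.

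Outside $\Omega$ we use the crude bound
\[
D_u^2\lesssim\one\{I_u\ne J\}\cdot N\Bigl(1+\tau^{-1}\diam A_v+\sum_{i\in I_v}\zeta_i\Bigr)^2 .
\]
By Lemma~\ref{lem:cells}(b), the factor after the indicator has $L^{20}$ norm $O(N^3)$, and $\Pp(\Omega^c)\lesssim N^{-60}$. H\"older's inequality with exponents $10/9$, $20$, $20$ gives $\E[D_u^2;\Omega^c]\lesssim k_g^{9/10}$.

\medskip\noindent\textbf{Step 4: summation.}
We have $k_g\le(N_g/N_*)^{1-1/d}$ and $1-\beta=\theta(1-1/d)$. Summing over the nodes $u$ of depth $g+1$ gives
\[
\E D(\pi^{(g)},\pi^{(g+1)})^2\lesssim nN_g^{\beta-1}k_g^{9/10}\le nN_*^{\beta-1}\,2^{-(g-h_*)(1-1/d)(9/10-\theta)} .
\]
Since $\theta<0.84$, the square roots of these bounds form a convergent geometric series. Minkowski's inequality in \eqref{eq:hybrid} gives $\E D(\pi_X,\pi_Y)^2\lesssim nN_*^{\beta-1}$, as required.
\end{proof}

\end{document}
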